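\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EP}{\mbox{$\mbox{\sc EndPoint}_{1/4}$}}
\newcommand{\Cross}{\mbox{\sc CrossPoint}}
\newcommand{\med}{\operatorname{med}}

\title{Limits of Equitable Mechanism Design for Two Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a deterministic and strategy proof mechanism for two
facilities on an interval can approximate the complemented Gini index
of utilities. Walsh (2025) gave a lower bound of $30/29\approx1.034$,
and stated an upper bound of $15/14\approx1.071$ for a truncated
endpoint mechanism. We prove that no such mechanism achieves $15/14$
with five or more agents, and that none achieves $1.0749$ once there
are sufficiently many agents. We correct the ratio of the truncated
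endpoint mechanism, whose supremum is $1/2+1/\sqrt3\approx1.0774$.
Its worst case over all numbers of agents can therefore be improved
by at most $0.23\%$. Among deterministic and strategy proof mechanisms
that are also non-bossy, it is exactly optimal for every number
$n\geq3$ of agents. A bossy mechanism does strictly better with three
agents.
\end{abstract}

\section{Introduction}

A planner who wants people to benefit equally from a public decision
must first learn what they want. If they can lie, some equality has to
be given up in return for honest answers. How much?

\citet{walsh} posed this question for facility location. Agents lie in
$[0,1]$, the utility of an agent is one minus its distance to the
nearest facility, and the objective is one minus the Gini index of
these utilities. For two facilities, he showed that no deterministic
and strategy proof mechanism has an approximation ratio below $30/29$.
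He also proposed the \EP\ mechanism, which places facilities as near to
$1/4$ and $3/4$ as the range of the reports allows, and stated that its
ratio is $15/14$.

It is natural to expect the best ratio to lie between these numbers. It
lies above both. Consider two agents at $0$, two just to the right of
$1/2$, and one at $1$. Wherever a strategy proof mechanism puts the
left facility, it must keep a facility there when agents move onto that
spot. If the facility is at or left of $1/4$, we move the first pair
onto it. Otherwise we move the second pair. The agents still occupy at
most three locations, so perfect equality remains possible. But two
agents now travel no distance, and the mechanism has only one free
facility with which to compensate the rest.

We draw three conclusions about deterministic and strategy proof
mechanisms. First, {\bf there is almost no room to improve on \EP}.
Every mechanism has a ratio above $15/14$ for each $n\geq5$ agents, and
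above $1.0749$ for all sufficiently large $n$. This needs no assumption
of anonymity, unanimity or efficiency. The ratio of \EP\ is $15/14$ for
three agents and larger for more, but never exceeds $1.0774$. Second,
{\bf \EP\ is exactly optimal among non-bossy mechanisms} for every
$n\geq3$. This class includes all pairs of median rules with phantoms,
and all strongly group strategy proof mechanisms. Third, {\bf
bossiness can improve equitability}. We construct a mechanism for three
agents that beats $15/14$ by letting each extreme agent adjust the
facility at the other end. Our method also gives bounds of matching
order, $1+\Theta(1/k)$, on the best worst-case ratio for $k$ facilities.

\section{Facility Location}

There are $n\geq3$ agents. A \emph{profile} gives each agent $i$ a
location $x_i\in[0,1]$. A \emph{mechanism} maps each profile to two
facility locations in $[0,1]$, or to $k$ locations in
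Section~\ref{sec:more}. All mechanisms in this paper are deterministic.
Agent $i$ has distance $d_i$ to its nearest facility and utility
$u_i=1-d_i$. The Gini index of utilities is
\[
G=\frac{\sum_{i}\sum_{j}|u_i-u_j|}{2n\sum_i u_i}.
\]
We take $G=0$ if all utilities are zero, which can only happen when all
agents share one location. The \emph{approximation ratio} of a mechanism
is the supremum, over profiles, of the best possible value of $1-G$
divided by the value that the mechanism achieves.

A mechanism is \emph{strategy proof} iff no agent can reduce its
distance by a false report. It is \emph{strongly group strategy proof}
iff no coalition can change its reports so that some member's distance
falls and no member's distance rises.

A \emph{median rule with phantoms} returns the median of the reports
together with some fixed points, the total number being odd. No agent
can bring this median closer by lying \citep{moulin}, so using one such
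rule for each facility is strategy proof. The \EP\ mechanism is an
example. It locates facilities at $\med(x_{\min},1/4,x_{\max})$ and
$\med(x_{\min},3/4,x_{\max})$.

We use two standard consequences of strategy proofness. The first
underlies lower bounds of \citet{pt}. The second is the partial group
strategy proofness of \citet{lu}.

\begin{lemma}\label{lem:pin}
Consider a strategy proof mechanism and any profile.
\begin{enumerate}
\item[(a)] If there is a facility at $y$ and any set of agents move to
$y$, then there is still a facility at $y$.
\item[(b)] Agents who share a location cannot reduce their distance by
misreporting together.
\end{enumerate}
\end{lemma}
\begin{proof}
Change the reports one at a time. In (a), an agent now at $y$ could
obtain distance zero with its old report, so it must obtain distance
zero by reporting $y$. In (b), no single change reduces the distance
from the shared location to the nearest facility.
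\end{proof}

\section{Bounding the Gini Index}

Call a profile \emph{perfect} iff some location of the facilities gives
$G=0$. A mechanism with ratio at most $1/(1-g)$ must have $G\leq g$ on
every perfect profile. All our lower bounds come from such profiles.

\begin{lemma}\label{lem:perfect}
With two facilities, any profile with at most three distinct locations
is perfect.
\end{lemma}
\begin{proof}
With one or two locations, put a facility at each. Otherwise let the
locations be $x<t<z$, where by symmetry $\delta=t-x\leq z-t$. Facilities
at $x+\delta/2$ and $z-\delta/2$ give everyone distance $\delta/2$.
\end{proof}

We next put a classical formula for the Gini index into a convenient
form. Let $F(s)$ be the fraction of agents whose distance exceeds $s$.
Given a target $g\in(0,1)$, define
\[
h(w)=w(1+g-w),\qquad H=\int_0^1h(F(s))\,ds.
\]
The function $h$ is concave, and positive on $(0,1]$.

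\begin{lemma}\label{lem:layer}
If $\mu$ is the mean utility, then $\mu(G-g)=H-g$. In particular,
$G\leq g$ iff $H\leq g$.
\end{lemma}
\begin{proof}
The difference $|u_i-u_j|$ is the length of the set of $s$ for which
exactly one of $d_i,d_j$ exceeds $s$. Summing over pairs gives
$\mu G=\int F(1-F)$. Also $\mu=1-\int F$. Subtract $g$ times the second
equation from the first.
\end{proof}

\section{Two Facilities}

We begin with the upper bound. Theorem 7 of \citet{walsh} gives \EP\ a
ratio of $15/14$. Its proof takes the worst case to have one agent at a
facility, but {\bf the worst case has nearly half of the agents there}.
For instance, with agents at $0,1/4,1/4,1$, the utilities are
$3/4,1,1,3/4$ and $G=1/14$. This profile is perfect, so the ratio is at
least $14/13$. To give the exact ratio, let
\[
\phi(w)=\frac{w(1-w)}{4-w},\qquad
g_n=\max_{j\in\{0,\dots,n\}}\phi(j/n),\qquad
\alpha_n=\frac1{1-g_n}.
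\]

\begin{theorem}\label{thm:upper}
For $n\geq3$ agents, the \EP\ mechanism has approximation ratio exactly
$\alpha_n$. We have $\alpha_3=15/14$, $\alpha_4=14/13$, and
$\sup_n\alpha_n=\lim_n\alpha_n=1/2+1/\sqrt3$ $(\approx1.0774)$.
\end{theorem}
\begin{proof}
On $[0,1]$, $\phi$ rises to the value $7-4\sqrt3$ at
$w=4-2\sqrt3\approx0.536$ and then falls. This gives the supremum and
the limit. Direct calculation gives $g_3=1/15$ and $g_4=1/14$.

Any fraction $j/n$ attaining $g_n$ lies in $[1/2,2/3]$. It is at least
$1/2$ because $\phi(w)<\phi(1-w)$ for $0<w<1/2$. It is at most $2/3$
because $\phi<1/15$ beyond $2/3$, whereas $\phi\geq1/15$ on $[1/2,2/3]$,
an interval that contains $\lceil n/2\rceil/n$.

Take $g=g_n$. The inequality $\phi(w)\leq g$ is equivalent to
$h(w)\leq4g$, so $h(F(s))\leq4g$ for all $s$. Under \EP\ every distance
is at most $1/4$. Hence $H\leq g$, and so $G\leq g_n$ on every profile.

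For tightness, let $j/n$ attain $g_n$, so that $2\leq j<n$. Put $n-j$
agents at $1/4$, one at $0$, and $j-1$ at $1$. The facilities are at
$1/4$ and $3/4$, so $G=\phi(j/n)$, and the profile is perfect.
\end{proof}

Could some other mechanism recover $15/14$? To answer this, split the
agents into non-empty groups $L,M,R$ containing fractions $\ell,m,r$ of
them. Write $(x,t,z)$ for the profile with $L$ at $x$, $M$ at $t$ and
$R$ at $z$, and write $d_L,d_M,d_R$ for their distances. Let
$\rho(w)=g/h(w)$. This is the furthest that a fraction $w$ of the agents
can travel, while the others travel nothing, without $G$ exceeding $g$.
Define
\begin{align*}
A&=\max\{\rho(\ell),\ \rho(\ell+r)\},\\
B&=\max\{\rho(m),\ \rho(m+r)\},\\
C&=\max\{A,\ B,\ \rho(r),\ 2\rho(m+r)\}.
\end{align*}

\begin{lemma}\label{lem:three}
If a strategy proof mechanism for two facilities has approximation ratio
at most $1/(1-g)$, then $A+B+C\geq1$ for every such split.
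\end{lemma}
\begin{proof}
By Lemmas \ref{lem:perfect} and \ref{lem:layer}, $H\leq g$ on every
profile $(x,t,z)$. For $d_M\leq s<d_L$, the fraction $F(s)$ is $\ell$ or
$\ell+r$, so $h(F(s))\geq g/A$. This proves the first inequality below,
and the other two follow in the same way:
\begin{equation}\label{eq:diff}
d_L-d_M\leq A,\qquad d_M-d_L\leq B,\qquad d_R-d_M\leq C.
\end{equation}
If $d_L=0$, then
$H\geq\frac{2g}{C}\min(d_M,d_R)+\frac gC|d_M-d_R|=\frac gC(d_M+d_R)$.
Thus
\begin{equation}\label{eq:sum}
d_L=0\quad\text{implies}\quad d_M+d_R\leq C.
\end{equation}

Suppose $A+B+C<1$. Pick $t$ with $A+B<t<1-C$, and let $a$ be the
leftmost facility at the profile $(0,t,1)$. There are two cases.

In the first case, $a\leq A$. By Lemma~\ref{lem:pin}(a), the profile
$(a,t,1)$ has a facility at $a$, so $d_L=0$ there. By \eqref{eq:diff},
$d_M\leq B<t-a$. The other facility is therefore right of $a$, and it is
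the nearest facility for both $M$ and $R$. This gives
$d_M+d_R\geq1-t>C$, contradicting \eqref{eq:sum}.

In the second case, $a>A$. The profile $(0,a,1)$ has a facility at $a$,
so $d_M=0$ there. By \eqref{eq:diff}, $d_L\leq A<a$, so the other
facility is left of $a$. Then $1-a=d_R\leq C$, and hence $a>t$. So at
the original profile $(0,t,1)$, both facilities are right of $t$. There
we have $d_L-d_M=t>A$, contradicting \eqref{eq:diff}.
\end{proof}

It follows that {\bf with five or more agents, $15/14$ is out of reach}.

\begin{theorem}\label{thm:lower}
Any deterministic and strategy proof mechanism for two facilities has an
approximation ratio greater than $15/14$ for every $n\geq5$, and greater
than $1.0749$ for $n=32$ and for all sufficiently large $n$. The ratio
is greater than $1.0675$ for $n=3$, and greater than $1.0649$ for $n=4$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:three} to the following splits. The last four
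columns are upper bounds, obtained by substituting into
$\rho(w)=g/(w(1+g-w))$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$n$ & $|L|,|M|,|R|$ & $g$ & $A$ & $B$ & $C$ & $A+B+C$\\ \hline
3 & 1, 1, 1 & 0.0633 & 0.2602 & 0.2602 & 0.4788 & 0.9992\\
4 & 2, 1, 1 & 0.0610 & 0.2616 & 0.3009 & 0.4350 & 0.9975\\ \hline
5 & 2, 2, 1 & 1/15 & 0.2500 & 0.2500 & 0.4762 & 0.9762\\
6 & 3, 2, 1 & 1/15 & 0.2500 & 0.2728 & 0.4706 & 0.9934\\
7 & 3, 3, 1 & 1/15 & 0.2438 & 0.2438 & 0.5052 & 0.9928\\
8 & 3, 3, 2 & 1/15 & 0.2571 & 0.2571 & 0.4831 & 0.9973\\
9 & 4, 3, 2 & 1/15 & 0.2500 & 0.2728 & 0.4696 & 0.9924\\ \hline
32 & 14, 13, 5 & 0.0697 & 0.2521 & 0.2587 & 0.4887 & 0.9995\\ \hline
\end{tabular}
\end{center}
Each sum is below $1$, so in each row the ratio exceeds $1/(1-g)$. This
gives the stated bounds for these values of $n$.

The function $\rho$ is convex, since $h$ is positive and concave. Hence,
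for fixed $g$, $A+B+C$ is a convex function of $(\ell,m,r)$. For any
$n\geq10$, we obtain a split of $n$ agents by adding copies of $(2,2,1)$
to one of the splits for $5,\dots,9$ agents. Its fractions are a convex
combination of fractions from the table, so again $A+B+C<1$ with
$g=1/15$.

Finally, $A+B+C$ is continuous in $(\ell,m,r)$. For all large $n$, some
split is near enough to $(14,13,5)/32$ that $A+B+C<1$ with $g=0.0697$.
\end{proof}

\section{Non-Bossy Mechanisms}

When an agent moves onto its own facility, Lemma~\ref{lem:pin} holds that
facility in place but lets the other one move. The agent then changes
what others receive without changing the facility that it uses itself.
\citet{ss} call such behaviour bossy. We need only a weak form of their
condition. We say that a mechanism is \emph{non-bossy} iff, at every
profile, every agent has a nearest facility whose location it can report
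without changing the distance of any other agent.

Every pair of median rules with phantoms is non-bossy. An agent moving to
a nearest facility stays weakly on the same side of both facilities, so
neither median changes. Resistance to coalitions also implies the
condition.

\begin{lemma}\label{lem:group}
Every strongly group strategy proof mechanism is non-bossy. The \EP\
mechanism is strongly group strategy proof.
\end{lemma}
\begin{proof}
Let agent $i$ move to a nearest facility $y$, turning profile $P$ into
$P'$. Both outcomes contain $y$. If another agent $j$ is better off at
$P'$, then $\{i,j\}$ can manipulate at $P$. If $j$ is worse off, then
$\{i,j\}$ can manipulate at $P'$. This proves the first claim.

For the second, let $a\leq b$ be the truthful outcome of \EP. Let
$a'\leq b'$ be the outcome of a deviation that hurts no member of the
coalition. Suppose $a'>a$. If $x_{\max}<1/4$, this hurts everyone.
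Otherwise $a=\max(x_{\min},1/4)$ and all the new reports exceed $a$, so a
leftmost agent has lied and is hurt. Hence $a'\leq a$, and by symmetry
$b'\geq b$. No agent in $[a,b]$ gains. If some agent is left of $a$,
then $a\leq1/4$. In that case $a'<a$ would force $b'=a'<b$, so $a'=a$
and this agent does not gain. Agents right of $b$ are symmetric.
\end{proof}

For non-bossy mechanisms, {\bf the gap closes for every number of
agents}.

\begin{theorem}\label{thm:nonbossy}
For every $n\geq3$, any deterministic, strategy proof and non-bossy
mechanism for two facilities has approximation ratio at least $\alpha_n$.
Hence \EP\ is optimal among these mechanisms, and among deterministic
and strongly group strategy proof mechanisms.
\end{theorem}
\begin{proof}
Let $g=g_n<0.072$ be attained at $w=j/n\in[1/2,2/3]$, so that $h(w)=4g$.
Suppose the ratio is below $\alpha_n$. By Lemma~\ref{lem:layer}, $H<g$ on
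every perfect profile with two or more locations.

Let $\ell=\lfloor j/2\rfloor/n$ and $m=\lceil j/2\rceil/n$. Then
$\ell+m=w$, $\ell\geq w/3$ and $m\geq w/2$. Also $m\leq1-w$, since $j/2$
is at most the integer $n-j$. We claim that
\begin{equation}\label{eq:h}
h(\ell)\geq2g,\qquad h(m)\geq\tfrac83g,\qquad h(1-w)\geq3g.
\end{equation}
The inequality $h(w/3)\geq\frac12h(w)$ rearranges to $7w/3\geq1+g$, and
$h(w/2)\geq\frac23h(w)$ rearranges to $5w/2\geq1+g$. Both hold, so
concavity gives the first two bounds. The third follows from
$h(1-w)=h(w)-g(2w-1)$.

If groups forming fractions $\ell$ and $m$ have distances $d$ and $d'$,
and everyone else has distance zero, then \eqref{eq:h} gives
$H\geq4g\min(d,d')+2g|d-d'|=2g(d+d')$. On a perfect profile of this kind
we therefore have
\begin{equation}\label{eq:half}
d+d'<1/2.
\end{equation}

We first find a facility near an end of the interval. Put fractions
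$\ell$, $1-w$ and $m$ of the agents at $0$, $1/2$ and $1$ respectively,
and let the facilities be $a\leq b$. Suppose both lie in $[1/4,3/4]$.
Using non-bossiness, move the middle agents one at a time to a nearest
facility. The distances of the agents at $0$ and $1$ do not change, so
neither do $a$ and $b$. The final profile has three locations, or else
has the four locations $0,a,1-a,1$. It is perfect, in the latter case by
facilities at $a/2$ and $1-a/2$. But $a+(1-b)\geq1/2$, contradicting
\eqref{eq:half}.

Reflecting the interval if necessary, we thus have a profile with a
facility at some $b>3/4$, at least a fraction $\ell$ of the agents at
$0$, and at least a fraction $m$ at $1/2$. Let $L$ be a fraction $\ell$
at $0$, let $M$ be a fraction $m$ at $1/2$, and let $R$ be everyone
else. Move $R$ to $b$. By Lemma~\ref{lem:pin}(a), the profile
$(0,1/2,b)$ has a facility at $b$. By \eqref{eq:half}, $L$ and $M$ have
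no nearest facility in common. So the other facility is left of $1-b$,
and $d_M=b-1/2$.

We next consider the options of $M$. Let $O$ be the set of all facility
locations over the profiles $(0,t,b)$ with $t\in[0,1]$. By
Lemma~\ref{lem:pin}(b), a facility nearest to $M$ at $(0,t,b)$ is a
nearest point of $O$ to $t$. In particular, $O$ is closed. Taking
$t=1/2$ shows that $O$ contains $b$, meets $[0,1-b]$, and avoids
$(1-b,b)$. Let $e$ be the largest point of $O$ in $[0,1-b]$. Then
$e<1/4$, $b-e>1/2$, and $O$ avoids $(e,b)$.

Choose $t<(e+b)/2$ so close to $(e+b)/2$ that
\begin{equation}\label{eq:t}
t-e>\tfrac14\qquad\text{and}\qquad4e+\tfrac83(t-2e)>1.
\end{equation}
This is possible because at $t=(e+b)/2$ the left sides are $(b-e)/2$ and
$4b/3$. Note that $b-t>1/4$. At the profile $(0,t,b)$, one facility is at
$e$. The other is at some $c\in O$, and there are two cases.

In the first case, $c\leq e$. The distances of $L,M,R$ are
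$c<t-e<b-e$. For $s<t-e$, $F(s)$ is $1$ or $1-\ell$, so $h(F(s))\geq g$,
as $h(1)=g$ and $h(1-\ell)\geq h(\ell)$. For $t-e\leq s<b-e$, we have
$F(s)=1-w$. Hence $H\geq g(t-e)+3g(b-t)>g$, a contradiction.

In the second case, $c\geq b$. The unique nearest facility for $R$ is
$c$. Move the agents of $R$ there one at a time. The facility at $c$
stays by Lemma~\ref{lem:pin}(a). The facility at $e$ stays because
non-bossiness preserves $d_L$. At $(0,t,c)$ the distances are then $e$,
$t-e$ and $0$. By \eqref{eq:h} and \eqref{eq:t},
\[
H=e\,h(w)+(t-2e)\,h(m)\geq g\left(4e+\tfrac83(t-2e)\right)>g,
\]
again a contradiction. The claims about \EP\ now follow from
Theorem~\ref{thm:upper} and Lemma~\ref{lem:group}.
\end{proof}

\section{Bossy Mechanisms}

Is non-bossiness needed in Theorem~\ref{thm:nonbossy}? For three agents
it is. We define a new mechanism, \Cross, in which {\bf each extreme
agent sets the truncation point at the other end}. When the left agent
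is near the left facility, the right facility shifts so as to serve the
other two agents more evenly.

Let $\gamma(v)=0.249$ for $1/8\leq v<0.4$, and $\gamma(v)=0.253$
otherwise. Given sorted reports $x\leq t\leq z$, \Cross\ locates
facilities at
\[
a=\begin{cases}x&\text{if }t>0.6,\\
\med(x,\gamma(1-z),t)&\text{otherwise,}\end{cases}
\qquad
b=\begin{cases}z&\text{if }t<0.4,\\
\med(t,1-\gamma(x),z)&\text{otherwise.}\end{cases}
\]
We always have $x\leq a\leq t\leq b\leq z$. The mechanism is anonymous,
unanimous, and symmetric under reflection.

\begin{theorem}\label{thm:bossy}
For three agents, the \Cross\ mechanism is strategy proof and has
approximation ratio at most $1251/1168$ $(\approx1.0711)$, which is less
than $\alpha_3=15/14$.
\end{theorem}
\begin{proof}
Consider an agent at $y$, and let the other reports be $p\leq q$. Suppose
first that $y\leq p$. If $p>0.6$, the truthful report gives distance
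zero. Otherwise let $c=\min(p,\gamma(1-q))$. The truthful report gives a
facility at $\max(y,c)$, and no report gives a facility left of $c$. So
the agent cannot gain. The case $y\geq q$ is symmetric.

Now suppose $p<y<q$. Let $a^*=\max(p,\gamma(1-q))$ and
$b^*=\min(q,1-\gamma(p))$. If $y\leq a^*$ or $y\geq b^*$, the truthful
report gives distance zero, so assume $a^*<y<b^*$. We claim that every
report gives $a\leq a^*$ and $b\geq b^*$. This is immediate for reports
in $[p,q]$. A report below $p$ gives $a\leq p$. It gives $b=q$ if
$p<0.4$, and $b\geq\min(q,0.747)=b^*$ if $p\geq0.4$. Reports above $q$
are symmetric.

It remains to see that the truthful report gives the nearer of $a^*$ and
$b^*$. If $0.4\leq y\leq0.6$, it gives both. If $y<0.4$, it gives $a^*$
and $q$. Here either $b^*=q$, or $b^*\geq0.747$ and $a^*\geq0.249$ is
the nearer. The case $y>0.6$ is symmetric. Hence the mechanism is
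strategy proof.

For three agents with distances $D_1\geq D_2\geq D_3$,
\begin{equation}\label{eq:gini3}
G=\frac{2(D_1-D_3)}{3(3-D_1-D_2-D_3)}\leq\frac{2D_1}{3(3-D_1-D_2)}.
\end{equation}
Up to reflection there are five cases. In all but the first, we assume
$0.4\leq t\leq0.6$. The table gives upper bounds on the distances.
\begin{center}
\begin{tabular}{|c|l|c|c|c|}\hline
& case & left & middle & right\\ \hline
1 & $t<0.4$ & 0.253 & 0.151 & 0\\
2 & $x\geq0.4$ & 0 & 0.2 & 0.253\\
3 & $x$ and $1-z$ both in $[1/8,0.4)$ & 0.124 & 0.251 & 0.124\\
4 & $x\in[1/8,0.4)$ and $1-z<1/8$ & 0.128 & 0.249 & 0.249\\
5 & $x$ and $1-z$ both below $1/8$ & 0.253 & 0.247 & 0.253\\ \hline
\end{tabular}
\end{center}
The middle entries use $t-a$ in cases 1 and 2, and $(b-a)/2$ in the
others. In cases 1 to 3, $D_1\leq0.253$ and $D_2\leq0.2$, so $G<0.0663$.
In case 4, $G\leq83/1251\approx0.06635$. In case 5, the facilities are at
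$0.253$ and $0.747$, so $D_3\geq0.128$, and the equality in
\eqref{eq:gini3} gives $G<0.04$. Thus $1-G\geq1168/1251$ on every profile.
\end{proof}

\section{More Facilities}\label{sec:more}

Moving half of the agents onto one facility also bounds what can be
achieved with $k$ facilities. For large $k$, it determines the excess of
the best ratio over $1$ to within a factor of about two.

\begin{theorem}\label{thm:many}
Let $k\geq2$. If $4(k-1)$ divides $n$, any deterministic and strategy
proof mechanism for $k$ facilities has approximation ratio at least
$1+\frac1{16(k+1)}$. For every $n$, some such mechanism has ratio at most
$1+\frac1{8k-4}$.
\end{theorem}
\begin{proof}
For the upper bound, put facility $i$ at
$\med(x_{\min},\frac{2i-1}{2k},x_{\max})$. These are median rules with
phantoms, and every distance is at most $1/(2k)$. With $g=1/(8k-3)$, we
get $H\leq(1+g)^2/(8k)\leq g$. Lemma~\ref{lem:layer} gives the bound.

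For the lower bound, let $\delta=1/(2k-1)$. Divide the points
$0,\delta,\dots,1$ into $k$ consecutive pairs. Put a group of
$n/(4k-4)$ agents at each point, and any remaining agents anywhere. Let
$a$ be a facility location, and pick a pair whose midpoint $c$ satisfies
$|a-c|\leq\delta$. Keep the groups at the other $2k-2$ points, which make
up half of the agents. Move everyone else to $a$.

This profile is perfect. Put facilities at the midpoints of the kept
pairs, all of which are at least $\delta$ from $a$. Put the last facility
at distance $\delta/2$ from $a$ in the direction of $c$, choosing either
direction if $a=c$. It is within $\delta/2$ of $c$, so it lies in $[0,1]$
and is at least $\delta$ from every kept point. Everyone then has
distance $\delta/2$.

The mechanism, however, keeps a facility at $a$. Assign each kept point
to a nearest facility. All kept points are at least $\delta/2$ from $a$,
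and at most one is closer than $\delta$. So if $j$ points are assigned to
$a$, their total distance is at least $(j-1/2)\delta$. If $j$ points are
assigned to another facility, their total distance is at least
$(j-1)\delta$, by considering the two outermost. The total over the kept
points is thus at least $(k-3/2)\delta$. Since $F\leq1/2$ and $\mu\leq1$,
\[
G\geq\frac12\int F\geq\frac{(k-3/2)\delta}{8(k-1)}
=\frac{2k-3}{16(k-1)(2k-1)}\geq\frac1{16(k+1)}.
\]
The ratio is at least $1/(1-G)\geq1+G$.
\end{proof}

\section{Related Work}

The closest work is that of \citet{walsh}, from which we take the model,
the objective and the \EP\ mechanism. To our knowledge, his bound of
$30/29$ was the best lower bound known for two facilities. Our
Theorem~\ref{thm:upper} corrects his Theorem 7 at $\gamma=1/4$, and our
lower bounds support his conclusion that this mechanism is close to
optimal. \citet{walshpred} analyses the same mechanism for the minimum
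utility.

Approximate mechanism design for facility location began with
\citet{pt}. \citet{lu} and \citet{ft} prove strong lower bounds for the
total distance with two facilities. The set $O$ in the proof of
Theorem~\ref{thm:nonbossy} is an image set in their sense, and we borrow
their device of placing agents near the middle of a hole in this set. The
characterization of \citet{ft} assumes a bounded ratio for the total
distance. It does not apply here, since \EP\ itself has no such bound.
\citet{heo} characterizes pairs of median rules using continuity,
anonymity, strategy proofness and a users-only condition.

Several other objectives are related to ours. \citet{gt} show that the
best additive error for the maximum distance with $k$ facilities on an
interval is $\Theta(1/k)$ for deterministic mechanisms. \citet{cai}
introduce the maximum envy, which \citet{chen} study for two facilities.
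\citet{ding} introduce the envy ratio, which \citet{liu} study for several
facilities. These objectives depend only on the best and worst off
agents. The Gini index also depends on how many agents are at each
distance, which is why the sizes of the groups matter in our proofs.
\citet{guo} consider inequity between given groups of agents.

\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
& {\bf lower bound} & {\bf upper bound}\\ \hline
2 facilities, $n=3$ & $1.0675$ & $1251/1168\approx1.0711$\\
2 facilities, $n=4$ & $1.0649$ & $14/13\approx1.0769$\\
2 facilities, $n\geq5$ & $15/14\approx1.0714$ & $\alpha_n$\\
2 facilities, large $n$ & $1.0749$ & $1/2+1/\sqrt3\approx1.0774$\\ \hline
2 facilities, non-bossy, $n\geq3$ & $\alpha_n$ & $\alpha_n$\\ \hline
$k\geq2$ facilities, worst case over $n$ & $1+1/(16k+16)$ & $1+1/(8k-4)$\\ \hline
\end{tabular}
\caption{Bounds on the best approximation ratio of the complemented Gini
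index of utilities for deterministic and strategy proof mechanisms. The
previous lower bound for two facilities was $30/29\approx1.0345$.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects our bounds. Taking the worst case over
all numbers of agents, the best ratio of a deterministic and strategy
proof mechanism for two facilities lies between $1.0749$ and $1.0774$.
For non-bossy mechanisms it is exactly $1/2+1/\sqrt3$. We have not
determined the exact value without that restriction. Any deterministic
and strategy proof improvement on \EP\ must be bossy. We have given one
for three agents, and leave open whether bossiness still helps as $n$
grows. Our lower bounds do not cover randomized mechanisms, which may
allow larger improvements.

\end{document}
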